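# The Deletion Capacity of Non-Convex Certified Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast certified unlearning methods compute statistics in advance, such as Hessians or per-example correction vectors, and then serve deletions without revisiting the retained data. For convex losses this provably beats differential privacy. We prove lower bounds for smooth non-convex losses that allow any learner, polynomially many derivative queries of any order, unlimited storage, and access to the deleted examples. Suppose $m$ of $n$ examples are deleted from a model with $d$ parameters, where $m$ and $d$ are at least polylogarithmic. Up to logarithmic factors, the best attainable gradient norm is $(m\sqrt d/n)^{2/3}$ for $d\le(n/m)^{1/2}$ and $(m/n)^{1/3}$ for $d\ge(n/m)^{4/3}$. Private training attains the first rate and training on subsamples attains the second, so in these regimes no pre-computed statistic improves on an elementary baseline. The transition is abrupt: for target gradient norm $\alpha$ and $n\ge\alpha^{-3}$, the number of retained-data queries needed jumps from zero to $\tilde\Omega(\alpha^{-3})$, the cost of retraining. In intermediate dimensions our bounds do not match.

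## 1 Introduction

Certified unlearning asks for a model that is statistically indistinguishable from one trained without the deleted data. Sekhari et al. (2021) showed that preparation helps. For convex losses, a stored Hessian raises the number of tolerable deletions from $n/\sqrt d$, the level given by differential privacy (DP), to $n/d^{1/4}$.

Qiao et al. (2025) carried this strategy to non-convex training. They store one vector per example and delete by vector addition. Their generalization and capacity guarantees still assume convexity, and they leave a non-convex theory open. Regehr et al. (2026) also list non-convex minimax rates, and rates under computational constraints, as open problems.

> **(Q)** *Without convexity, how many deletions can pre-computation of any kind absorb, and what does a deletion cost beyond that number?*

Our contributions follow, and Table 1 summarizes the rates.

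- **Low dimension.** No scheme that avoids the retained data beats DP. The convex separation between unlearning and privacy disappears (Theorem 2).
- **High dimension.** No such scheme beats storing a few models trained on subsamples (Theorem 3).
- **Cost beyond capacity.** In both regimes, for large enough $n$, exceeding the capacity by a polylogarithmic factor makes unlearning as expensive as retraining (Corollary 5).
- **A simulation theorem.** We turn discrete multi-round games into smooth losses whose dimension is essentially that of a single round (Theorem 1).

**Table 1.** Gradient norm after $m$ deletions without access to the retained data, up to logarithmic factors.

| Dimension | Achievable | Necessary (this paper) |
|---|---|---|
| $\mathrm{polylog}\le d\le(n/m)^{1/2}$ | $(m\sqrt d/n)^{2/3}$ | $(m\sqrt d/n)^{2/3}$ |
| intermediate | $\min\{(m\sqrt d/n)^{2/3},(m/n)^{1/3}\}$ | $\max\{(m/n)^{1/2},m\sqrt d/n\}$ |
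| $d\ge(n/m)^{4/3}$ | $(m/n)^{1/3}$ | $(m/n)^{1/3}$ |

### 1.1 Related Work

**Unlearning.** Mu and Klabjan (2024) and Koloskova et al. (2025) certify non-convex unlearning by further training on the retained data. Gunn (2026) predicts retrained outputs from a pre-computed sketch under a stability assumption. Existing lower bounds concern convex losses without side information (Huang and Canonne, 2023), strongly convex losses (Regehr et al., 2026), memory for hypothesis classes (Cherapanamjeri et al., 2025), and forget-only unlearning (Radić et al., 2026). We know of no published lower bound that captures the cost of non-convexity when both the learner and its stored statistics are arbitrary.

**Stationary points.** SPIDER finds an $\alpha$-stationary point with $O(\alpha^{-3})$ stochastic gradients (Fang et al., 2018). Arjevani et al. (2023) match this under mean-squared smoothness, but their bound does not apply once the work can be done in advance. Arora et al. (2023) obtain the DP rate $(\sqrt d/(n\epsilon))^{2/3}$ and a lower bound $\sqrt d/(n\epsilon)$. Lowy et al. (2024) improve that rate in low dimension using an exponentially large net.

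**Borrowed ideas.** Our correlation tests come from fingerprinting (Boneh and Shaw, 1998; Tardos, 2008; Dwork et al., 2015). Their use against bounded algorithms goes back to Dwork et al. (2009). Disabling overused examples follows Hardt and Ullman (2014) and Steinke and Ullman (2015). Our rounding map combines the hidden path of Hirsch et al. (1989) with the recursive use of a hard planar instance in Gao et al. (2024). Hollender and Zampetakis (2023) reduce local search to unconstrained stationarity. We need a reduction that loses only logarithmic factors in every per-example bound.

## 2 Problem Formulation

**Learning.** Let $\mathcal L_d$ be the class of $C^\infty$ functions $f:\mathbb R^d\to[0,\infty)$ with $f(0)\le1$, $\|\nabla f\|\le1$ and $\|\nabla^2f\|_{\rm op}\le1$. A dataset is a list $S=(f_1,\dots,f_n)$ from $\mathcal L_d$, and $F_S$ is its average. A *query* $(i,w)$ returns the value and all derivatives of $f_i$ at $w$. The learner $\Omega$ outputs a model together with arbitrary statistics.

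**Unlearning.** The unlearner $\bar\Omega$ receives that output and a set $U$ of indices. It may query both deleted and retained examples.

**Definition 1** (after Sekhari et al., 2021). Let $m\le n/2$. The pair $(\Omega,\bar\Omega)$ is an *$(m,\alpha,Q,q)$-scheme* if each procedure makes at most $Q$ queries on datasets of size at most $n$, and the following hold whenever $|S|=n$ and $|U|\le m$. Write $w=\bar\Omega(\Omega(S),U)$ and $w'=\bar\Omega(\Omega(S\setminus U),\emptyset)$.

1. For every measurable $\mathcal E$, $\ \Pr[w\in\mathcal E]\le e^\epsilon\Pr[w'\in\mathcal E]+\delta$, and likewise with $w,w'$ exchanged.
2. $\|\nabla F_{S\setminus U}(w)\|\le\alpha$ with probability at least $2/3$.
3. $\bar\Omega$ makes at most $q$ queries to retained examples.

The scheme is *source-free* if $q=0$. We assume $\epsilon\le1$ and $\delta\le1/4$, and put $L=\log(8ndQ/\alpha)$. Tildes hide powers of $L$. A bar over a per-example quantity denotes its average. We often use
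$$\|\nabla F_S-\nabla F_{S\setminus U}\|\le2|U|/n.\tag{1}$$

## 3 Main Intuition and Solution Justification

A bounded non-convex loss can keep a slope of $\alpha$ for about $1/\alpha$ unit steps. We make each step depend on the data, so that it leaks a little about the examples used to take it. The current point carries a randomly assigned name, and a hidden record attached to that name accumulates the leakage. An algorithm with few queries cannot read or erase the record. The event $\mathcal E$ in Definition 1, however, may depend on it. Every stationary point found during learning therefore implicates many examples, and a small random request invalidates all of these points at once.

We describe such constructions as games.

**Definition 2.** Let $k,T,1/\eta\le e^L$ and $21\eta T<1$. The action set $\mathcal U$ consists of the projections onto the unit ball of the points of $(\eta/\sqrt k)\mathbb Z^k$ of norm at most 3.

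A *game* has a root at depth 0. Its nodes at each depth $1,\dots,T$ are named by strings in $\{0,1\}^k$. Each node $v$ has a score $V_i(v)\in[0,1]$ for each example $i$, which is 0 at the root. Each node of depth less than $T$ has regret functions $r_{i,v}:\mathbb R^k\to\mathbb R$ and a child $vu$ for every $u\in\mathcal U$. We require:

- **(G1)** $|r_{i,v}(0)|\le1$, and $r_{i,v}$ is the sum of a 4-Lipschitz affine function and a convex $\sqrt\eta$-Lipschitz function. The average $\bar r_v$ is $\sqrt\eta$-Lipschitz.
- **(G2)** $V_i(vu)\ge V_i(v)$ and $\bar V(vu)-\bar V(v)\le\bar r_v(u)+\eta$.

A node of depth less than $T$ is *stuck* if $\min_{\|u\|\le1}\bar r_v(u)>\eta$. The root must not be stuck. A node of depth $T$ is *winning* if $\bar V(v)\le21\eta T$. A *solution* is a stuck or winning node.

A *read* of example $i$ at $v$ returns $V_i(v)$ and $r_{i,v}$. A *step* $(v,u)$ returns the name of $vu$. Both return $\bot$ on a string that names no node.

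**Theorem 1 (Simulation).** There is an absolute constant $C_0$ and a randomized construction that turns a game into a decoder and losses $f_i\in\mathcal L_D$, with $D\le kL^{C_0}$. Let any procedure make at most $2Q$ queries and output $w$. Except with probability $e^{-L}$:

1. Each query to $f_i$ is answered using the construction's independent randomness, at most four reads of example $i$, and at most two steps.
2. The decoder maps $w$ to at most two nodes, using at most two steps. If $\|\nabla\bar f(w)\|\le\eta/L^{C_0}$, one of these nodes is a solution.

The main obstacle is that a smooth function has saddle points between the branches of a game. We keep pairs of branches alive simultaneously and make it query-hard to find a junction of three. The proof is in Appendices B.1 and B.2.

## 4 Theoretical Analysis and Algorithm Design

Below, $C$ is a sufficiently large absolute constant.

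### 4.1 Lower Bounds

**Theorem 2 (Privacy threshold).** Suppose that $d\ge L^C$, that $L^C/n\le\alpha\le L^{-C}$, and that
$$m\ge L^C\max\{1,\ n\alpha^{3/2}/\sqrt d,\ n\alpha^2\}.$$
Then every $(m,\alpha,Q,q)$-scheme has $q\ge L^{-C}\min\{n/\alpha,\ \alpha^{-3}\}$.

The proof is in Appendix B.4. The term $n\alpha^2$ appears because that game lets an algorithm reuse $\alpha^{-2}$ examples at every step. The next theorem, proved in Appendix B.5, prevents such reuse.

**Theorem 3 (Subsampling threshold).** Let $K$ be an integer with $L^C\le K\le n$. Suppose that $d\ge L^CK^{4/3}$, that $m\ge L^C$, and that
$$\alpha\le L^{-C}\min\{K^{-1/3},\ mK^{2/3}/n\}.$$
Then every $(m,\alpha,Q,q)$-scheme has $q\ge K/C$. This holds even if only distinct retained examples are counted.

### 4.2 Matching Algorithms

The upper bounds use known tools. The second scheme follows the ideas of Bourtoule et al. (2021) and Ullah et al. (2021).

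> **Algorithm 1: Private training.** Pad the dataset to size $n$ with zero losses. Run Private SpiderBoost with privacy parameters $(1/m,\delta/(3m))$. Return this model on every request.
>
> **Algorithm 2: Stored subsamples.** Run SPIDER independently $\lceil\log_2(20/\delta)\rceil$ times, each time on $O(\alpha^{-3})$ uniform draws from the dataset. On request $U$, return the first model whose draws avoid $U$. If there is none, return 0.

**Proposition 4.** Let $\epsilon=1$ and let $\delta$ be inverse polynomial in $n$. Both algorithms are source-free and make polynomially many queries. Algorithm 1 supports $m=\tilde\Omega(n\alpha^{3/2}/\sqrt d)$, and Algorithm 2 supports $m=\Omega(n\alpha^3)$.

### 4.3 Deletion Capacity

Fix a sufficiently large polynomial budget $Q$, with $\epsilon,\delta$ as in Proposition 4. Let $m^*$ be the largest $m$ supported by a source-free scheme.

**Corollary 5.** Let $\alpha\le L^{-O(1)}$. Whenever the right side is at least polylogarithmic,
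$$m^*=\begin{cases}\tilde\Theta(n\alpha^{3/2}/\sqrt d),&L^C\le d\le\alpha^{-1},\\ \tilde\Theta(n\alpha^3),&d\ge\alpha^{-4}.\end{cases}$$
In both regimes, if $n\ge\alpha^{-2}$ and $m\ge L^{O(1)}m^*$, the optimal $q$ is $\tilde\Theta(\alpha^{-3})$.

*Proof.* If $d\le\alpha^{-1}$, the term $n\alpha^2$ in Theorem 2 is dominated. If $d\ge\alpha^{-4}$, apply Theorem 3 with $K=\lfloor\alpha^{-3}L^{-3C}\rfloor$. Proposition 4 gives the matching capacities, and retraining with SPIDER gives $q=O(\alpha^{-3})$. ∎

Solving Theorems 2 and 3 and Proposition 4 for $\alpha$ gives Table 1.

### 4.4 Comparison to Existing Approaches

The Newton step of Sekhari et al. (2021) and the recollection vectors of Qiao et al. (2025) are source-free. Suppose either is combined with polynomial-query training and enough noise to be certified on all of $\mathcal L_d$. Then its worst-case gradient norm obeys the last column of Table 1. Higher-order corrections and larger storage cannot change this.

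A DP learner is also a source-free scheme. In low dimension, for privacy parameters $(1/m,\delta/(3m))$ with $m\ge L^C$, Theorem 2 therefore shows that the rate of Arora et al. (2023) is optimal among polynomial-query algorithms.

## 5 Conclusion

We determined the deletion capacity of smooth non-convex learning in low and high dimension, up to logarithmic factors. In both regimes an elementary method is optimal, and on large datasets any larger request costs as much as retraining. Better guarantees for pre-computed statistics must use structure beyond Lipschitzness and smoothness.

## A Discussions

**Limitations.** The optimal rate for $(n/m)^{1/2}<d<(n/m)^{4/3}$ remains open. The hard losses are worst-case oracle constructions rather than neural networks, and the hidden powers of $L$ are large. Accuracy is measured by the empirical gradient norm. Some bound on $Q$ is unavoidable, because an unbounded learner could store a retrained model for every request.

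## B Proofs

The hypotheses of Theorems 2 and 3 force $L$ to exceed any fixed constant once $C$ is large, and we assume this throughout. "With high probability" means except with probability $O(e^{-L})$.

Let $\varsigma:\mathbb R\to\mathbb R$ be a smooth nondecreasing staircase with $\varsigma(y+1)=\varsigma(y)+1$ and $\varsigma=0$ on $[-1/3,1/3]$. It acts on vectors coordinatewise. Let $\mathrm{cl}_s$ be a smooth radial map that fixes the ball of radius $s$, takes values in the ball of radius $s+1$, and has first and second derivatives $O(1)$.

### B.1 Three Lemmas

Call $x$ *plain* for a map $\rho$ if $\rho(x)$ has at most one non-integer coordinate and $\rho(x)_l\in[\lfloor x_l\rfloor,\lceil x_l\rceil]$ for every $l$.

**Lemma 6 (Rounding).** For $N\le e^{2L}$ there is a random $C^\infty$ map $\rho:\mathbb R^N\to\mathbb R^N$ whose first two derivatives are at most $e^{O(L^2)}$, with the following property. A procedure that adaptively obtains all derivatives of $\rho$ at $e^{2L}$ points meets only plain points, except with probability $e^{-2L}$.

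*Proof.* **A planar map.** Let $M=\lceil e^{7L}\rceil$ and $\omega=M^{-5}$. In the square $[-1,1]^2\subset\mathbb C$, put $p_0=0$ and $p_j=j/(2M)+\mathrm ih_j$ for $1\le j\le M$, with independent $h_j$ uniform on $[-1/2,1/2]$. Let $\chi_j$ be a $1/\omega$-Lipschitz cutoff that equals 1 within distance $\omega$ of the segment $[p_{j-1},p_j]$ and 0 beyond distance $2\omega$. Define
$$W(\zeta)=\zeta\prod_{j=1}^M\exp\Big(\chi_j(\zeta)\,\mathrm{Log}\frac{\zeta-p_j}{\zeta-p_{j-1}}\Big).$$
The branch cut of the $j$th logarithm is the $j$th segment, and near it the factor is rational. At any point, at most two consecutive factors differ from 1. Within distance $\omega$ of each $p_j$ with $j<M$, a zero and a pole cancel.

Hence, for an absolute constant $b$, the map $W$ is $\omega^{-b}$-Lipschitz and is the identity on the boundary. Outside the $\omega$-disc at $p_M$ it satisfies $\|W(\zeta)\|_\infty\ge\omega^b$. So $W/\max\{\|W\|_\infty,\omega^b\}$ retracts the square, minus that disc, onto its boundary. Copy this map into every cell of $\mathbb Z^2$ and write the result as $\mathrm{id}+\Delta$. Then $\Delta$ is Lipschitz and vanishes on the grid lines.

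**Recursion.** Let $\rho_0$ be the identity in dimension 1. In higher dimension, apply $\rho_0$ to the two halves of the input, obtaining $y$ and $y'$. Output the coordinates
$$y_l+\sum_{l'}\Delta_1(y_l,y'_{l'}),\qquad y'_{l'}+\sum_l\Delta_2(y_l,y'_{l'}).$$
This map and all its intermediate values are $\Lambda_0$-Lipschitz, with $\Lambda_0=e^{O(L^2)}$. One evaluation uses at most $N^2$ planar points. If these avoid the exceptional discs, then inductively at most one pair contributes to each merge, and $x$ is plain for $\rho_0$.

Mollify $\rho_0$ at radius $\omega/(10\Lambda_0)$ and apply $\varsigma$ to obtain $\rho$. Plain points remain plain. The derivatives of $\rho$ at $x$ depend only on $W$ within distance $\omega$ of the planar points used by $\rho_0(x)$.

**Hiding.** Reveal $p_j$ just after the $j$th planar point is chosen. Fewer than $M$ points are chosen in total. Unless that point lies within $3\omega$ of a segment with index above $j$, its answer is determined by $p_0,\dots,p_j$ and it avoids the exceptional disc.

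In the simulation that always answers from $p_0,\dots,p_j$, both endpoints of each later segment are independent of the point. Such a segment has slope at most $2M$, and its height at a fixed abscissa has density at most 2. It is therefore approached with probability $O(M\omega)$. A union bound gives failure probability $O(M^3\omega)$. ∎

**Lemma 7 (Embedding).** For $N\ge1$ and $R\ge2$, there is a smooth map $E:\mathbb R^N\to\mathbb R^{O(N\log(NR))}$, smooth cutoffs $\chi_0,\chi$ with values in $[0,1]$, and a smooth $\mathbb R^N$-valued map $p$ defined near $\operatorname{supp}\chi$. For absolute constants $c_1,C_1$ they satisfy:

1. All four maps have first and second derivatives at most $C_1$, and $\|E(x)\|\le C_1$ for $\|x\|\le4R$.
2. $\chi=1$ on $\operatorname{supp}\chi_0$, and $\|p\|\le R$ on $\operatorname{supp}\chi$.
3. If $\|x\|\le R/8$ and $\|w-E(x)\|\le c_1$, then $\chi_0(w)=1$ and $\|p(w)-x\|\le C_1\|w-E(x)\|$.

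*Proof.* Take an even $M\in[R^2,2R^2]$. Let $Z\in\mathbb R^N$ have independent coordinates, each a sum of $M$ random signs divided by $\sqrt M$. View $\Phi(x)=e^{\mathrm i\langle Z,x\rangle}$ as a unit vector in a finite-dimensional real $L^2$ space.

The map $\Phi$ has period lattice $\Gamma=\pi\sqrt M\,\mathbb Z^N$ and satisfies $\|D\Phi\,v\|=\|v\|$. Its first four derivatives are $O(1)$, by the Khintchine and Hölder inequalities. Also,
$$\langle\Phi(x),\Phi(y)\rangle=\prod_l\cos^M\frac{x_l-y_l}{\sqrt M}\le e^{-\operatorname{dist}(x-y,\Gamma)^2/2}.$$

Let $\mathcal T$ contain all vectors $\Phi(x)$, $\Phi(x)-\Phi(y)$ and $D^j\Phi(x)[v_1,\dots,v_j]$, for $j\le3$ and unit $v_i$. This set is bounded and has $t$-nets of size $(NR/t)^{O(N)}$ for $t\le1$. Dudley's inequality gives $\gamma:=\mathbb E\sup_{v\in\mathcal T}|\langle g,v\rangle|=O(\sqrt{N\log(NR)})$ for a standard Gaussian vector $g$.

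The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) states that a matrix $A$ with $D$ rows of independent $\mathcal N(0,1/D)$ entries satisfies $\mathbb E\sup_{v\in\mathcal T}\big|\|Av\|-\|v\|\big|=O(\gamma/\sqrt D)$. Choose $A$ so that this error is a small constant, and set $E(x)=(A\Phi(x),x/R)$.

The first three derivatives of $E$ are $O(1)$, and $\|DE\,v\|\ge\|v\|/2$. For a small constant $r_0$,
$$\|E(x)-E(y)\|\ge\tfrac14\min\{\|x-y\|,r_0\}.$$
For $\|x-y\|\le r_0$ this follows from Taylor's theorem. Otherwise use the first component of $E$ if $\operatorname{dist}(x-y,\Gamma)>r_0$, and the second component if not.

Let $w$ be within a small constant distance of the image. All near-minimizers of $\frac12\|E(x)-w\|^2$ then lie in one small ball, on which the Hessian is at least $I/8$. So there is a unique minimizer $p(w)$. Differentiating $DE(p)^\top(E(p)-w)=0$ twice bounds the derivatives of $p$, and the last display gives the estimate in item 3. Take $\chi_0$ and $\chi$ to be nested cutoffs of $\|w-E(p(w))\|^2$ and $\|p(w)\|^2/R^2$. ∎

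The next lemma converts very large derivative bounds into logarithmic overhead.

**Lemma 8 (Clock).** Let $N,1/\eta\le e^{2L}$. For $t\in\mathbb Z$, let $G_{i,t}(x,u)\in\mathbb R$ and $\Psi_t(x,u)\in\mathbb R^N$ be smooth on $\mathbb R^N\times\mathbb R^N$. Assume that $\Psi_t$ and its first two derivatives are at most $e^{L^3}$. For $\|u\|\le3$, assume:

- the first two derivatives of $G_{i,t}$ are at most $e^{L^3}$;
- $G_{i,t}$ is convex in $u$, and it and its first two $u$-derivatives are $O(1)$;
- $\bar G_t$ is $O(\sqrt\eta)$-Lipschitz in $u$.

Then there are $f_i\in\mathcal L_D$, with $D=NL^{O(1)}$, such that each point with $\|\nabla\bar f\|\le\eta/L^{O(1)}$ determines $(t,x,\hat u)$ with $\|\hat u\|\le5/2$ and
$$\min_{\|u'\|\le2}\bar G_{t+1}(\Psi_t(x,\hat u),u')>\bar G_t(x,\hat u)-\eta.\tag{2}$$
A query to $f_i$ needs the derivatives of $G_{i,t}$, $G_{i,t+1}$ and $\Psi_t$ at one point each. These points and $(t,x,\hat u)$ are computed by fixed maps.

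*Proof.* Rescale $x$ so that $\|\Psi_t\|\le1/2$. The derivative bounds become $e^{O(L^3)}$. Put $J=2\lceil L^4\rceil$ and $\kappa=\eta/(10J)$, apply Lemma 7 with $R=64\cdot2^J$, and let $r=\max\{C_1,20\}$.

**Registers.** The variables are a clock $\tau\in\mathbb R$ and two banks of vector registers. Each bank consists of $y,b_0,\dots,b_J,w_0,\dots,w_J$. Round $t$ uses bank $t\bmod2$, and $w$ denotes the last register of the other bank. Write
$$u=2y/r,\qquad x=2^{-J}p(w),\qquad\hat u=2^{-J}p(b_J).$$
Every register except $y$ has a target:
$$b_0^*=E(u),\qquad b_{j+1}^*=\chi(b_j)E(2p(b_j)),$$
$$w_0^*=E(0),\qquad w_{j+1}^*=\chi(w_j)E(2p(w_j)+e_j).$$
Here $e_j=0$ for $j\ge J/2$, and otherwise
$$e_j=\chi(w)\chi(b_J)\,\mathrm{cl}_2\big(2^{j+1}\Psi_t(x,\hat u)-2p(w_j)\big).$$
A product is zero wherever one of its cutoffs vanishes. All targets have norm at most $r$.

**Potentials.** The first potential of round $t$ is
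$$H_{i,t}(w,u)=\chi_0(w)\,(G_{i,t}(x,u)-C_2),$$
where the constant $C_2$ exceeds the bound on $|G|$ by 1. Each of the next $2J+2$ potentials adds
$$M\|\text{register}-\text{target}\|^2-\kappa$$
to its predecessor, taking the registers in the listed order. Here $M$ is a large constant. Concatenate the rounds into one sequence $(\Phi_{i,j})_{j\in\mathbb Z}$, and pass every register through $\mathrm{cl}_{r+1}$ before use.

These potentials and their first two derivatives are $L^{O(1)}$. Indeed, each derivative through $x$ or $\hat u$ brings a factor $2^{-J}$, which absorbs $2^{J/2}e^{O(L^3)}$. Each $\Phi_{i,j+1}$ has one *new* register, on which $\Phi_{i,j}$ does not depend. It is convex in that register on the ball of radius $r+1$.

**Losses.** Let $\varepsilon_0=\kappa/L^{O(1)}$ be small enough, and put $\sigma(s)=\varepsilon_0((1+1/\varepsilon_0)^{\varsigma(s)}-1)$ on $[0,1]$. This function rises from 0 to 1, is constant near both ends, and satisfies $0\le\sigma'\le O(L)(\sigma+\varepsilon_0)$. For $\tau=j+s$ with $s\in[0,1)$, set
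$$f_i=(1-\sigma(s))\Phi_{i,j}+\sigma(s)\Phi_{i,j+1}+\kappa(\sigma(s)-s)+\sum_{\text{registers }z}P(z).$$
The penalty $P$ is smooth, radial and convex. It vanishes on the ball of radius $r$, and its first two derivatives are $L^{O(1)}$. Outside radius $r+1$, its slope exceeds the Lipschitz constant of the other terms by 1. Adding a constant and dividing by $L^{O(1)}$ places $f_i$ in $\mathcal L_D$. We analyze the unscaled function.

Suppose $\|\nabla\bar f\|\le\varepsilon_0$. Then all registers have norm at most $r+1$. Let $\mu$ be the minimum of $\bar\Phi_{j+1}$ as its new register ranges over the ball of radius $r$. Convexity gives $\sigma(\bar\Phi_{j+1}-\mu)\le(2r+1)\varepsilon_0$. If $\mu\le\bar\Phi_j-\kappa$, then
$$\partial_\tau\bar f=\sigma'(\bar\Phi_{j+1}-\bar\Phi_j+\kappa)-\kappa\le\sigma'(\bar\Phi_{j+1}-\mu)-\kappa\le L^{O(1)}\varepsilon_0-\kappa<-\varepsilon_0,$$
a contradiction. So $\mu>\bar\Phi_j-\kappa$.

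Inside a round we have $\mu=\bar\Phi_j-\kappa$. Hence $\Phi_j$ is the last potential of some round $t$, and
$$\min_{\|u'\|\le2}\bar H_{t+1}(w_J,u')>\bar H_t(w,u)+M\varrho^2-\eta/3,\tag{3}$$
where $\varrho^2$ is the sum of the squared distances from the registers to their targets.

**Decoding.** Since $-2C_2\le H\le0$, a large $M$ forces $\varrho\le\min\{c_1,1/(10C_1)\}$. Lemma 7(3) now applies inductively along both chains, because the decoded norms stay below $5\cdot2^j$. Thus $\chi_0=1$ at every $b_j$ and $w_j$, and $\|\hat u-u\|\le2C_1\varrho$.

The left side of (3) is then at most $-1$. This forces $\chi_0(w)>0$, and so $\chi(w)=1$.

Write $\Psi=\Psi_t(x,\hat u)$. For $j\le J/2$, induction gives $\|p(w_j)-2^j\Psi\|\le1$: while this holds and $j<J/2$, the clip is inactive and the next target is $E(2^{j+1}\Psi)$. The remaining doublings give $\|2^{-J}p(w_J)-\Psi\|\le2^{1-J/2}$. This error changes $\bar G_{t+1}$ by at most $\eta/3$.

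Finally, $\bar H_t(w,u)\ge\bar G_t(x,u)-C_2$. For large $M$, the Lipschitz assumption gives $\bar G_t(x,u)+M\varrho^2\ge\bar G_t(x,\hat u)-\eta/3$. Substituting into (3) proves (2). ∎

### B.2 Detailed Proof of Theorem 1

Treat $\bot$ as a node with scores 1, regrets 0 and child $\bot$. It is never a solution. Encode it by a fixed non-binary integer vector.

**Smoothing the regrets.** Add $\sqrt\eta(\|u\|-1)_+$ to $r_{i,v}$. Replace the non-affine part by a mollified Moreau envelope with constant parameter. Since that part is $2\sqrt\eta$-Lipschitz, this can be done with error at most $\eta$ and Hessian $O(1)$. Call the result $\tilde r_{i,v}$ and its average $\tilde r_v$, which is $O(\sqrt\eta)$-Lipschitz.

Let $h=\eta/\sqrt k$ and $\|u\|\le5/2$. Suppose $u^\circ\in\mathcal U$ is obtained by rounding each coordinate of $u$ up or down to $h\mathbb Z$ and then projecting. By (G1) and (G2),
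$$\tilde r_v(u)\ge\bar r_v(u^\circ)-2\eta\ge\bar V(vu^\circ)-\bar V(v)-3\eta\ge-3\eta.\tag{4}$$

**Lattice states.** A point $z\in\mathbb Z^{2k+1}$ consists of two slots and a switch. It represents the depth-$t$ node $v_t(z)$ named in the slot selected by the switch modulo 2. For $t=0$ it always represents the root. Let $\pi(z)$ be the parity of the coordinate sum, so adjacent lattice points have different parities. Actions are now pairs $u=(u_0,u_1)$.

For a function $g$ on $\frac13\mathbb Z^N$, put $\mathcal Ig(y)=\mathbb E\,g(Y/3)$, where $Y$ rounds the coordinates of $\varsigma(3y)$ independently and without bias. The function $\mathcal Ig$ is smooth, with first two derivatives at most $\mathrm{poly}(N)\sup|g|$. Near a point on an edge of $\mathbb Z^N$, it uses at most two points, both on that edge.

**The functions $G$.** For $y\in\frac13\mathbb Z^{2k+1}$ in the interior of an edge of the integer lattice, let $P(y)$ be the two endpoints. For all other $y$, let $P(y)=\{\lfloor y\rfloor\}$. For $0\le t<T$, define
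$$g_{i,t}(y,u)=\max_{z\in P(y)}V_i(v_t(z))+2\sum_{z\in P(y)}\tilde r_{i,v_t(z)}(u_{\pi(z)})-21\eta t.$$
Set $G_{i,t}(x,u)=\mathcal Ig_{i,t}(\cdot,u)(\rho(x))$, with $\rho$ from Lemma 6.

**The maps $\Psi$.** An integer point $e=(z,u/h)$ determines a child $c(e)$ of $v_t(z)$, using the projection of $u_{\pi(z)}$ as the action. If $\|u_{\pi(z)}\|>3$, let $c(e)=\bot$. Define $\psi_t$ on the lattice of thirds as follows.

- At an integer point $e$, put $c(e)$ in slot $\pi(e)$ and zero in the other slot, and set the switch to $\pi(e)$.
- In the interior of an edge, fill both slots in this way from its two endpoints, and set the switch to the parity of the nearer endpoint.
- Elsewhere, let $\psi_t=0$.

With an independent map $\rho'$ from Lemma 6, put
$$\Psi_t(x,u)=\mathcal I\psi_t\big(\rho'(\varsigma(\rho(x)),u/h)\big).$$
Extend $G$ and $\Psi$ with period $T$ in $t$, and apply Lemma 8. By Lemma 6, we may assume that all points passed to $\rho$ and $\rho'$ are plain, including the three used below. Item 1 of the theorem follows.

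**The decoder.** Given $(t,x,\hat u)$, let $e_0,e_1$ be the endpoints of the edge containing $\rho'(\varsigma(\rho(x)),\hat u/h)$. They coincide if that point is integral. Output $c_0=c(e_0)$ and $c_1=c(e_1)$. We need two facts.

First, the state parts of $e_0$ and $e_1$ lie in $P(y)$ for every $y$ of positive weight in $G_{i,t}(x,\cdot)$. If the fractional coordinate of $\rho(x)$ is in an outer third of its interval, $\varsigma$ selects the nearer endpoint, and every such $P(y)$ contains it. In the middle third, every such $P(y)$ contains both endpoints.

Second, every coordinatewise rounding of $\Psi_t(x,\hat u)$ has $c_0$ or $c_1$ in its selected slot. Along an outer third of the edge only the unselected slot varies, and along the middle third only the switch varies.

Let $W$ be the average over $i$ of $\max\{V_i(c_0),V_i(c_1)\}$. Scores never decrease, so this maximum is at most the maximum over the two parents plus both increments. The first fact and (4) give
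$$\bar G_t(x,\hat u)\ge W-12\eta-21\eta t.$$

Suppose $t+1<T$ and neither child is stuck. The lattice states used by $G_{t+1}$ at $\Psi_t(x,\hat u)$ have different parities, so each can be given its own optimal action. By the second fact,
$$\min_{\|u'\|\le2}\bar G_{t+1}(\Psi_t(x,\hat u),u')\le W+8\eta-21\eta(t+1),$$
which contradicts (2).

If $t+1=T$, the left side of (2) is at most $8\eta$, because the root is not stuck. Then (2) gives $W<21\eta T$, so $c_0$ is winning. ∎

### B.3 Hidden Records

Both of our games have the following form. Each node has a *record* from a finite set $\Sigma$ and an independent random *seed*. These determine its scores and regrets. Together with an action, they determine the child's record.

Names are assigned as follows. For each depth, choose a random injection from $\Sigma\times\{0,1\}^{\lceil10L\rceil}$ into $\{0,1\}^k$. Its image is the set of nodes. The child $vu$ is the image of its record and a uniform string drawn independently for each pair $(v,u)$.

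In both games, $k/(\log|\Sigma|+L)$ exceeds any fixed constant. Thus a property of the seed that fails with probability $e^{-\Omega(k)}$ holds at all nodes with high probability.

**Lemma 9.** With high probability, a run with at most $e^{2L}$ reads and steps can be coupled to a run on the *tree version* of the game, preserving the visited records and seeds. In the tree version, distinct action sequences lead to distinct nodes with independent seeds. Each newly reached node gets a uniformly random unseen name, and names not yet issued return $\bot$.

*Proof.* Sample the injections, strings and seeds only when they are needed. The runs agree unless two steps draw the same string, or an unissued name that is examined lies in an image. Each of these events has probability $O(e^{4L}2^{-10L})$. ∎

We use this coupling without further mention. In the tree version, names reveal nothing about records or seeds.

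The request $U$ will be random and independent of the seeds. We will define a set $\mathcal E$ of parameters, depending on the instance and on $U$, that the reference output $w'$ avoids with high probability. Apply Definition 1 to each fixed instance and request, and then average. With probability at least $2/3-1/4-O(e^{-L})>1/3$,
$$\|\nabla F_{S\setminus U}(w)\|\le\alpha\quad\text{and}\quad w\notin\mathcal E.\tag{5}$$
It suffices to show that (5) forces many queries, outside events of probability $O(e^{-L})$.

Call a node *old* if it was reached during learning, and *new* otherwise. Descendants of new nodes are new.

### B.4 Detailed Proof of Theorem 2

**Parameters.** Let $c=10^{-5}$, and set
$$a=\alpha L^{C_0+1},\qquad\eta=ca,\qquad T=2\lfloor1/(2a)\rfloor,$$
$$\ell=\lceil40L\rceil,\qquad J=\lfloor d/(2\ell L^{C_0})\rfloor,\qquad k=2\ell J,$$
$$K=\big\lfloor\tfrac14\min\{JT/L^3,\ a^{-2},\ n\}\big\rfloor,\qquad g=\lceil an/\sqrt K\rceil.$$
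Form $K$ groups of $g$ identical examples. At least $n/4$ examples remain. Call them *ordinary*, and let $n'$ be their number.

The request $U$ is the union of $\lceil L^5\rceil$ groups drawn independently and uniformly. For large $C$, the hypotheses give $|U|\le m$ and $|U|/n\le\alpha$. By (1) and Theorem 1, an output satisfying (5) decodes to a solution.

**First half: depths below $T/2$.** Split $\mathbb R^k$ into $J$ blocks of dimension $2\ell$. Block $j$ has independent uniform unit vectors $E_j^-$ and $E_j^+$, one in each of its halves. It also has an angle $\phi_j$. This angle equals $0$ or $\pi/2$ with probability $0.45$ each. Otherwise it is uniform between these values, and we call it *interior*. Put
$$\theta=J^{-1/2}\sum_j(\cos\phi_j\,E_j^-+\sin\phi_j\,E_j^+),\qquad z_i=\theta+\sigma\xi_i\quad(i\le K),$$
where $\sigma=c\sqrt K/4$ and the $\xi_i\sim\mathcal N(0,I/k)$ are independent. Examples in group $i$ have regret $\frac{an}{Kg}(1-\langle u,z_i\rangle)$. Ordinary examples have regret 0.

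For an action $u$ with blocks $u_j$, set $o_j=\pm1$ if $\langle u_j,E_j^\pm\rangle>\|u_j\|/2$, preferring $+1$ if both tests pass. Otherwise set $o_j=0$. Every score increases by $a/200$ times the fraction of blocks with $o_j=0$.

**Second half.** Here $\theta$ is a uniform unit vector in $\mathbb R^k$. Each ordinary example has its own $z_i=\theta+\sigma'\xi_i$, where $\sigma'=\frac c8\min\{\sqrt n,1/a\}$, and has regret $\frac{an}{n'}(1-\langle u,z_i\rangle)$. Grouped examples have regret 0. Every score increases by $a/2$ if $\langle u,\theta\rangle<1/2$.

**Hidden counters.** For a first-half step, define
$$\zeta_{ij}=\sqrt k\,\langle\xi_i,-\sin\phi_j\,E_j^-+\cos\phi_j\,E_j^+\rangle,\qquad s_i=\sum_{j:\ \phi_j\text{ interior}}o_j\zeta_{ij}.$$
Given the angles and unit vectors, the $\zeta_{ij}$ are independent standard normals. Let $S_i(v)$ be the sum of $s_i$ along the path to $v$.

The record holds the common score and the counters $S_i$ of the requested groups only. Increments are rounded to multiples of $1/T$, and totals are clipped to $[-3kT,3kT]$. Thus $\log|\Sigma|=O(L^6)$. Counters never affect scores or regrets, so in the tree version the learning run is independent of $U$.

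**Validity.** With high probability, $\|\xi_i\|\le2$ and $\|\bar z-\theta\|\le c/2$ at all nodes. Then the counters are never clipped, (G1) holds, and $\bar r_v(u)=a(1-\langle u,\bar z\rangle)$. In particular, no node is stuck.

Condition (G2) is immediate in the second half. In the first half, $o_j=0$ implies $\|u_j-\theta_j\|>0.1/\sqrt J$. Together with $1-\langle u,\theta\rangle\ge\|u-\theta\|^2/2$, this gives (G2).

**The test.** Let $\nu=\sqrt{10JTL}$. Let $\mathcal E$ be the set of parameters that decode to a node with a recorded counter above $2\nu$.

In the reference run, the noise of the requested groups is independent of the transcript, the angles and the unit vectors. Each of their counters is therefore conditionally a centered Gaussian of variance at most $JT$, up to a rounding error of at most 1. So $w'\notin\mathcal E$ with high probability.

For the run on $S$, the following four statements hold with high probability.

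**(i) Absent directions are never found.** Put $b_j=\mathbf 1[\phi_j=\pi/2]-\mathbf 1[\phi_j=0]$. Then $o_jb_j\ge0$ in every step taken.

Indeed, if $\phi_j=0$, then $E_j^+$ affects the transcript only through its test. In the run where these tests are forced to fail, each action passes the true test with probability at most $e^{-\ell/8}$. The case $\phi_j=\pi/2$ is symmetric, and a union bound applies.

**(ii) Each step leaks.** Every first-half step taken satisfies
$$\frac{\sqrt{2\ell}}\sigma\sum_is_i\ge\gamma\big(0.7J-\#\{j:o_j=0\}\big),\qquad\gamma=\frac{0.2}{0.45\pi}.\tag{6}$$

To prove this, condition on the node's vectors $E_j^\pm$ and $z_i$. The angles remain independent, and they have no further effect on the transcript. Let $\lambda_j(\phi)$ be the likelihood of block $j$. Its logarithmic derivative at $\phi_j$ is $X_j=\frac{\sqrt{2\ell}}\sigma\sum_i\zeta_{ij}$. The identity $\int_0^{\pi/2}\lambda_j'=\lambda_j(\pi/2)-\lambda_j(0)$ shows that
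$$Y_j=\mathbf 1[\phi_j\text{ interior}]\,X_j-\gamma b_j$$
has conditional mean zero.

Unconditionally, the blocks are independent and $X_j$ is a centered Gaussian of variance $O(L)$. Apply $e^x\le1+x+x^2e^{|x|}$ conditionally and then average. For $0<t\le1/L$, and any signs $o_j$ chosen from the conditioned data and independent randomness,
$$\mathbb E\,e^{-t\sum_jo_jY_j}\le\prod_j\big(1+t^2\,\mathbb E[Y_j^2e^{t|Y_j|}]\big)\le e^{O(t^2LJ)}.$$
Hence $\sum_jo_jY_j\ge-\gamma J/10$, except with probability $e^{-\Omega(J/L)}$. Except with probability $e^{-\Omega(J)}$, at most $J/5$ angles are interior. Take a union bound over pairs of a created node and a step, and use (i), to obtain (6).

**(iii) Few groups cannot carry the leakage.** For every node $v$ of depth $T/2$ and every $A\subseteq[K]$,
$$\sum_{i\in A}S_i(v)\le O(L)\sqrt{|A|}\,JT.$$
For a fixed action sequence, the sum is conditionally Gaussian with variance at most $|A|JT$. There are $2^K|\mathcal U|^{T/2}=e^{O(JTL^2)}$ choices, so a union bound applies.

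**(iv) Second-half steps are expensive.** No step has $\langle u,\theta\rangle\ge1/2$ until more than $\sigma'^2/16$ ordinary examples have been read at its node.

Compare the first $\lfloor\sigma'^2/16\rfloor$ distinct reads at the node with pure noise, and force its tests to fail. The likelihood ratio has second moment at most $e^{k/16}$. Under pure noise, some tried action succeeds with probability at most $e^{2L-k/8}$. By Cauchy–Schwarz, the true probability is at most $e^{L-k/32}$. Take a union bound over the created nodes.

**Conclusion.** Assume (5). A decoded node is winning, so its score is at most $21caT$. Let $v$ be its ancestor at depth $T/2$.

The fractions of blocks with $o_j=0$ on the path to $v$ sum to at most $4200cT\le T/20$. Summing (6) gives
$$\sum_iS_i(v)=\Omega\big(JT\sqrt{K/L}\big).$$
Let $A(v)=\{i:S_i(v)>3\nu\}$. Groups outside $A(v)$ contribute at most $3K\nu=O(JT\sqrt K/L)$. By (iii), $|A(v)|=\Omega(K/L^3)$.

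For old nodes of depth $T/2$, these sets are independent of $U$. A set of this size is missed by the request with probability $e^{-\Omega(L^2)}$. So, with high probability, every such set meets the request. Since $w\notin\mathcal E$, the node $v$ must be new.

All second-half nodes on the winning path are therefore new. The score bound forces at least $T/4$ of their steps to have $\langle u,\theta\rangle\ge1/2$. By (iv), the unlearner makes $\Omega(T\sigma'^2)$ reads of ordinary examples, all of which are retained. Each query accounts for at most four reads, so
$$q=\Omega(T\sigma'^2)\ge L^{-C}\min\{n/\alpha,\ \alpha^{-3}\}.\qquad∎$$

### B.5 Detailed Proof of Theorem 3

**Parameters.** Set
$$a=K^{-1/3},\quad\eta=a/1000,\quad T'=\lfloor10^{-4}/a\rfloor,\quad T=2T',\quad\nu=a^2/100,\quad k=\lceil L^2a^{-4}\rceil.$$
We build a game with $K$ examples, called *types*, and apply Theorem 1. The dataset contains $g=\lfloor\min\{n/K,\ m/\lceil L^2\rceil\}\rfloor$ copies of each resulting loss, padded with zero losses. The request consists of all copies of $\lceil L^2\rceil$ independent uniform types.

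By (1), an output satisfying (5) has
$$\|\nabla\bar f(w)\|\le\frac{\alpha n}{Kg}+\frac{2\lceil L^2\rceil}K\le\frac\eta{L^{C_0}},$$
so it decodes to a solution.

**The game.** Claim nodes and hint nodes alternate, starting with a claim node. A record contains the scores, a set of *active* types, a set of *marked* types, and a table $(\beta_{i,t})_{i\le K,\,t\le T'}$. Each table entry is blank or an integer clipped to $[-4/\nu,4/\nu]$.

Each step increases $V_i$ by the positive part of the regret, rounded down to a multiple of $a^2$. Scores are capped at 1. Thus $\log|\Sigma|=O(La^{-4})$.

*Claim nodes.* Interpret part of the action as $(y/(2\sqrt{T'}),\omega/2)$, where $y=(y_{t,\beta})$ and $\omega=(\omega_t)$. The regret is $ah_i$, where
$$h_i=\max\Big\{0,\ \max_{t:\ \beta_{i,t}\text{ filled}}\ \max_{\beta:\ |\beta-\beta_{i,t}|>2}\big(1+y_{t,\beta}-y_{t,\beta_{i,t}}-2\omega_t\big)\Big\}.$$
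Type $i$ is active at the child exactly when $h_i\le1/2$.

Suppose two active types have filled entries at index $t$ that differ by more than 2. Adding their two constraints gives $\omega_t\ge1/4$. Since $\|\omega\|\le2$,
$$\text{two active types disagree in this sense at no more than 64 indices.}\tag{7}$$

*Hint nodes.* The seed consists of $\theta\sim\mathcal N(0,a^2I/k)$ and independent $\xi_i\sim\mathcal N(0,I/k)$. Put $z_i=\theta+\xi_i$. An active type has regret $a-\langle u,z_i\rangle$, and an inactive type has regret 0.

At the $t$th hint step, each active type receives the entry $\beta_{i,t}=\lfloor\langle u,z_i\rangle/\nu\rfloor$. It is *marked on this step* if $|\langle u,\xi_i\rangle|>\nu$. Marks are inherited and do not affect scores or regrets.

**Validity.** With high probability, at all nodes $|\|\theta\|-a|\le\eta/4$, and the matrix with rows $\xi_i$ has operator norm at most 2. Then (G1) and (G2) hold at hint nodes, since $2/\sqrt K\le\eta/2$. The action $\theta/\|\theta\|$ shows that no hint node is stuck.

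At claim nodes, (G2) is immediate. The function $ah_i$ is convex, with Lipschitz constant at most $a\sqrt{8T'+16}\le\sqrt\eta$. The root has regret 0.

**What reads reveal.** Let a read of type $i$ at $v$ *open* the vector $z_i$ at every hint node on the path to $v$, including $v$, at which $i$ is active. Whether $i$ is active is determined by the actions and its earlier opened vectors. The read is therefore determined by the vectors it opens.

When a hint step $(v,u)$ is first taken, let $O$ be the set of types already opened at $v$. Condition on the history. The unopened $\xi_i$ keep their prior law, and the Gaussian posterior of $\theta$ gives
$$\sum_{i\in O}\xi_i-\frac\theta{a^2}=\sum_{i\in O}z_i-(|O|+a^{-2})\,\theta\ \sim\ \mathcal N\Big(0,\frac{|O|+a^{-2}}kI\Big).$$
So, with high probability, every hint step taken satisfies
$$\text{all types marked on it lie in }O,\qquad\sum_{i\in O}\langle u,\xi_i\rangle\ge\frac{\langle u,\theta\rangle}{a^2}-1.\tag{8}$$

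Let $\mathcal E$ be the set of parameters that decode to a node whose record marks a requested type. By (8), $w'\notin\mathcal E$ with high probability.

**Claim.** There is an absolute $c_2>0$ with the following property. Take a visited solution and exempt at most one step on its path. Then the set $M$ of types marked on the other steps has $|M|\ge c_2K$.

*Stuck solutions.* The node is a claim node. For each earlier hint step $t$, set $y_{t,\beta}=1$ when $|\beta-\lfloor\langle u_t,\theta_t\rangle/\nu\rfloor|\le1$. Set $\omega_t=1$ if $t$ is the exempt step, and set all other coordinates to 0. This action has norm at most 1. It gives $h_i=0$ for $i\notin M$ and $h_i\le2$ for all $i$. Hence $2a|M|/K>\eta$.

*Winning solutions.* We may assume $|M|<K/2$. By Markov's inequality, some type $j\notin M$ has $V_j\le42\eta T=0.084\,aT'$, which is below the cap.

Call a non-exempt hint step *good* if $j$ is active and $\langle u,\theta\rangle\ge a/2$. Every other non-exempt hint step, together with the preceding claim step, adds at least $a/3$ to $V_j$. So at least $T'/2$ steps are good.

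At a good step, let $A=\{i\in O:\langle u,\xi_i\rangle>5\nu\}$. Then $A\subseteq M$. By (8) and the operator norm bound,
$$2\sqrt{|A|}\ge\frac1{2a}-1-5\nu K\ge\frac1{4a}.$$
Each $i\in A$ receives an entry that differs from that of $j$ by more than 2.

Consider the last good step at which a given type $i$ lies in $A$. Both $i$ and $j$ are active there, so (7) shows that $i$ lies in $A$ at no more than 65 good steps. Therefore
$$|M|\ge\frac{T'}2\cdot\frac1{64a^2}\cdot\frac1{65}=\Omega(K),$$
which proves the claim.

**Conclusion.** The marked sets of old nodes are independent of $U$. With high probability, each one of size at least $c_2K/2$ meets the request.

Assume (5), and consider the path to the decoded solution. Since $w\notin\mathcal E$, the last old node on this path has fewer than $c_2K/2$ marked types. By the claim, the path continues past that node. Exempt the step that leaves it.

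At least $c_2K/2$ types are then marked on steps that start at new nodes. By (8), each of them was opened at a new node, so the unlearner queried it. At most $\lceil L^2\rceil$ of these types were deleted. The unlearner thus queried at least $c_2K/4$ distinct retained examples. ∎

### B.6 Detailed Proof of Proposition 4

**Algorithm 1.** Theorem 1 of Arora et al. (2023) gives a polynomial-query $(\epsilon',\delta')$-DP algorithm on $\mathcal L_d$ with
$$\mathbb E\|\nabla F_S\|=O(\lambda^{2/3}+\lambda),\qquad\lambda=\frac{\sqrt{d\log(1/\delta')}}{n\epsilon'},$$
provided $n\ge\sqrt d/\epsilon'$. After padding, $S$ and $S\setminus U$ differ in at most $m$ entries, up to ordering. With $(\epsilon',\delta')=(1/m,\delta/(3m))$, group privacy gives $(1,\delta)$-certification. Markov's inequality and (1) give the accuracy.

**Algorithm 2.** By Fang et al. (2018, Theorem 1), SPIDER uses $n_0=O(\alpha^{-3})$ independent uniform draws from a dataset in $\mathcal L_d$ and returns a point with expected gradient norm at most $\alpha/10$.

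If $mn_0\le n/2$, each run avoids $U$ with probability at least $1/2$. Conditioned on avoiding $U$, it has exactly the law of a run on $S\setminus U$. The output is therefore within total variation distance $\delta/20$ of the reference output. This gives both certification and accuracy. ∎
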